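# Sensor Design for Kalman Filtering of Contractive Systems with Isotropic Noise: The Error of the Best $p$ Accurate Sensors up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how small the steady state error of a Kalman filter can be when $p$ scalar linear sensors, of any accuracy, are designed freely. For discrete-time systems with $n>p$ states, $\|A\|\le 1$ and identity process noise covariance, we show that the infimum of the trace of the *a posteriori* error covariance lies between $T_p$ and $KT_p$. Here $T_p$ is the average over the unit circle of the sum of the $n-p$ smallest squared singular values of $(zI-A)^{-1}$, and $K$ is a large universal constant. Moreover, one measurement matrix with exactly $p$ orthonormal rows is optimal among such matrices up to a universal factor, at every sensor noise variance up to one. For the same systems, we prove that the filtering error of any feasible set of sensors is at most three times its smoothing error, and that three is sharp. For stable systems in this class, our results determine the largest possible ratio between the worst and the best sensor selection, up to constants. Other stable systems with nonsingular process noise are covered at the price of a conditioning factor, which cannot be dropped.

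*Key words:* Sensor design; Sensor selection; Kalman filters; Riccati equations; Fundamental limits.

## 1 Introduction

Before choosing sensors for a dynamical system, a designer needs to know what a given number of them can achieve. The qualitative answer is classical: $p$ scalar sensors can keep the estimation error bounded exactly when no eigenvalue on or outside the unit circle has geometric multiplicity above $p$ (see [20] for the analogous statement on controllability of networks). The size of the best error is much harder to determine, since it is the minimum of the solution of a Riccati equation over a nonconvex set of measurement matrices.

In [21], Zhang, Ayoub and Sundaram studied the selection of sensors from a given list for the steady state Kalman filter. They proved that the problem is NP-hard, and asked which features of the system govern the ratio between the worst and the best selection. For stable systems, they bounded the *a priori* ratio by a constant $\alpha_A$ that depends only on the dynamics. This constant does not involve the budget, and it diverges as the stability margin vanishes. They also observed that the available upper bounds on Riccati solutions (surveyed in [12]) typically need either stability or a nonsingular sensor information matrix.

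In [19], the authors showed that selection from a list has no polynomial-time constant-factor approximation unless P = NP. Guarantees for greedy selection that depend on the system and noise parameters were given in [6], and finite-horizon limits on the error in terms of the number of sensors were given in [17]. A recent survey is [3].

In [4], Belabbas studied the design problem, in which the measurement matrix may be any matrix with $p$ orthonormal rows. For generic stable continuous-time problems, he identified the global optimum when the signal-to-noise ratio is sufficiently small. We consider the opposite regime, where the sensors are accurate and their number is the limiting resource.

In this paper, we determine the optimal error in that regime, up to a universal constant, when $\|A\|\le1$ and the process noise covariance is the identity. This class contains all stable or marginally stable normal matrices, all doubly stochastic matrices, and sampled dissipative systems in energy coordinates. The answer is

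$$T_p=\frac1{2\pi}\int_0^{2\pi}\sum_{j=p+1}^n \frac{d\theta}{s_j(e^{i\theta})^{2}},$$

where $s_1(z)\le\dots\le s_n(z)$ are the singular values of $zI-A$. For stable systems, this is the residual of Brillinger's dynamic principal component analysis [5]. It is the error one would obtain if the $p$ measurements could be chosen separately at each frequency and the estimator could see the future. We show that giving up both freedoms costs only a constant factor.

We make three contributions for this class of systems. First, we prove that the filtering error of every feasible set of sensors is at most three times its smoothing error (Theorem 1). Earlier general relations between filtering and smoothing, such as [1,9], involve the signal-to-noise ratio. Our constant does not, and it is sharp.

Our second and main contribution is a construction of exactly $p$ fixed real sensors whose *a posteriori* error, at sensor noise variance $\sigma^2\le1$, is $O(T_p+p\sigma^2)$, together with a matching lower bound (Theorem 2). The constant is independent of the dimension, the budget and the stability margin. It is large, and we have not tried to optimize it.

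Third, when the system is also stable, we determine up to constants the largest value of the ratios of [21] over all lists of scalar sensors, for each $A$ and each budget (Corollary 1). We do not give an approximation algorithm for selection from a prescribed list.

Section 2 states the problem. Section 3 bounds the error of a given set of sensors, Section 4 constructs the sensors, and Section 5 proves the main theorem and its consequences. Section 6 gives examples, and Section 7 concludes.

### 1.1 Notation and Terminology

We write $N^T$, $N^H$ and $N^\dagger$ for the transpose, conjugate transpose and pseudo-inverse of a matrix $N$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$, and $\operatorname{cond}(N)=\|N\|\|N^{-1}\|$. The eigenvalues of a Hermitian matrix are $\lambda_1(N)\ge\dots\ge\lambda_n(N)$, and $\succeq$ is the semidefinite order. The unit circle is $\mathbb T$, and $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})d\theta$. The set of dyadic numbers is $\mathcal D=\{2^k:k\in\mathbb Z\}$. Real quadratic forms are extended to complex vectors as Hermitian forms.

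## 2 Problem Formulation

Consider the system

$$x[k+1]=Ax[k]+w[k],\qquad y[k]=Cx[k]+v[k],$$

where $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$ and $1\le p<n$. The noises are independent, white, zero-mean and Gaussian, with covariances $W\succ0$ and $V\succ0$. The sensors affect the error only through the *sensor information matrix* $R=C^TV^{-1}C$.

**Definition 1** *A real matrix $R\succeq0$ is **feasible** if $(A,R)$ is detectable. The system is **contractive with isotropic noise** if $\|A\|\le1$ and $W=I$.*

For feasible $R$, the steady state *a priori* and *a posteriori* error covariances $\Sigma=\Sigma(R)$ and $\Sigma^*=\Sigma^*(R)$ satisfy

$$\Sigma=A\Sigma^*A^T+W,\qquad \Sigma^*=(\Sigma^{-1}+R)^{-1},\tag{1}$$

and the closed-loop matrix $A\Sigma^*\Sigma^{-1}$ is stable [2].

**Problem 1 (Priori and Posteriori Sensor Design)** *Given $A$, $W$, $p$ and a sensor noise variance $\sigma^2>0$, determine*

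$$\mathcal E(p,\sigma)=\inf_C\operatorname{trace}\Sigma(\sigma^{-2}C^TC),\qquad \mathcal E^*(p,\sigma)=\inf_C\operatorname{trace}\Sigma^*(\sigma^{-2}C^TC),$$

*where $C\in\mathbb R^{p\times n}$ has orthonormal rows and $(A,C)$ is detectable.*

We write $\mathcal E(p)$ and $\mathcal E^*(p)$ for the corresponding infima over all feasible $R$ of rank at most $p$, that is, over $p$ sensors of any accuracy.

For $z\in\mathbb T$, let

$$M(z)=(zI-A)^HW^{-1}(zI-A),$$

and denote its eigenvalues, in increasing order, by $s_1(z)^2\le\dots\le s_n(z)^2$, with $s_j\ge0$. Define

$$T_p=\Big\langle\sum_{j>p}s_j^{-2}\Big\rangle,\qquad Y(R)=\big\langle (M+R)^{-1}\big\rangle .$$

The matrix $Y(R)$ is the steady state error covariance of the optimal smoother. When $A$ is stable, Parseval's identity gives $T_0=\operatorname{trace}\Sigma(0)=\operatorname{trace}\Sigma^*(0)$, the error without sensors.

For a contractive system with isotropic noise, the $s_j(z)$ are the singular values of $zI-A$. Hence

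$$s_j(z)\le2,\qquad |s_j(z)-s_j(z')|\le|z-z'|.\tag{2}$$

In particular, $T_p<\infty$ if and only if $s_{p+1}$ has no zero on $\mathbb T$.

We will use the following standard facts.

**Lemma 1 ([10,14])** *Let $N,N'\succeq0$ be $n\times n$ matrices.*

*(a) If $\operatorname{rank}N'\le p$, then $\lambda_{j+p}(N+N')\le\lambda_j(N)$ for $j\le n-p$.*

*(b) $\operatorname{trace}(NN')\ge\sum_j\lambda_j(N)\lambda_{n+1-j}(N')$.*

*(c) $\operatorname{trace}(N+N')^{1/2}\le\operatorname{trace}N^{1/2}+\operatorname{trace}N'^{1/2}$.*

*(d) If $N\succ0$ and $U^HU=I$, then $\operatorname{trace}(U^HNU)^{-1}\le\operatorname{trace}N^{-1}$. If also $N\succeq UBU^H$ with $B\succ0$, then $U^HN^{-1}U\preceq B^{-1}$.*

## 3 Bounds on the Performance of a Given Set of Sensors

In this section, we compare the solution of (1) with the explicit integral $Y(R)$.

### 3.1 Lower Bound

The lower bound holds for all systems. The series below is the steady state form of the Rauch–Tung–Striebel recursion [16].

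**Lemma 2** *Let $R$ be feasible, and set $J=\Sigma^*A^T\Sigma^{-1}$ and $D=((\Sigma^*)^{-1}+A^TW^{-1}A)^{-1}$. Then $M(z)+R\succ0$ on $\mathbb T$, and*

$$Y(R)=\sum_{k\ge0}J^kD(J^k)^T\preceq\Sigma^*(R).\tag{3}$$

*If $\operatorname{rank}R\le p$, then $\operatorname{trace}\Sigma^*(R)\ge T_p$.*

**PROOF.** From (1), $D^{-1}J=A^TW^{-1}$ and $J^TD^{-1}J=W^{-1}-\Sigma^{-1}$. Expanding the product then gives

$$(I-zJ)^HD^{-1}(I-zJ)=M(z)+R .$$

The matrix $J^T$ is similar to $A\Sigma^*\Sigma^{-1}$, so $J$ is stable. Thus $M+R\succ0$, and Parseval's identity gives the series in (3).

By the matrix inversion lemma, $D=\Sigma^*-J\Sigma J^T\preceq\Sigma^*-J\Sigma^*J^T$. The series is therefore bounded by a telescoping sum equal to $\Sigma^*$.

Finally, if $\operatorname{rank}R\le p$, Lemma 1(a) gives $\operatorname{trace}(M+R)^{-1}\ge\sum_{j>p}s_j^{-2}$ at every $z$. □

### 3.2 Upper Bounds

**Theorem 1** *For a contractive system with isotropic noise and every feasible $R$,*

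$$\operatorname{trace}Y(R)\le\operatorname{trace}\Sigma^*(R)\le3\operatorname{trace}Y(R).$$

*The constant 3 cannot be replaced by a smaller constant independent of $n$.*

**PROOF.** The first inequality follows from Lemma 2. For the second, we show that the powers of $J$ decay slowly in directions where the filtering error is large.

For real $x\ne0$, let $\nu(x)=\|x\|^2/(x^T\Sigma^{-1}x)$. We claim that if $\nu=\nu(x)>1$, then

$$\|Jx\|\ge(1-1/\nu)\|x\|,\qquad \nu(Jx)\ge\nu-1.\tag{4}$$

Take $\|x\|=1$ and put $g=\Sigma^{-1}x$, so that $x^Tg=1/\nu$ and $\|g\|\ge1/\nu$. By (1), $AJx=x-g$. Since $\|A\|\le1$,

$$\|Jx\|\ge\|x-g\|\ge x^T(x-g)=1-1/\nu .$$

Since $\Sigma\succeq\Sigma^*$, we also have

$$(Jx)^T\Sigma^{-1}Jx\le(Jx)^T(\Sigma^*)^{-1}Jx=g^T(\Sigma-I)g\le\frac1\nu-\frac1{\nu^2}.$$

These two estimates give (4).

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $\Sigma^*$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Then $\nu(e_j)\ge\lambda_j$. By (4) and induction, for every integer $0\le k<\lambda_j$,

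$$\nu(J^ke_j)\ge\lambda_j-k,\qquad\|J^ke_j\|\ge1-k/\lambda_j .$$

The trapezoidal rule overestimates the integral of a convex function, so

$$\sum_{k\ge0}\|J^ke_j\|^2\ge\sum_{k\ge0}\max\{0,1-k/\lambda_j\}^2\ge\frac12+\frac{\lambda_j}3 .$$

Moreover, $A^TA\preceq I$ implies $D\succeq\sum_j\frac{\lambda_j}{1+\lambda_j}e_je_j^T$. Substituting in (3),

$$\operatorname{trace}Y(R)\ge\sum_j\frac{\lambda_j}{1+\lambda_j}\Big(\frac12+\frac{\lambda_j}3\Big)\ge\frac13\sum_j\lambda_j .$$

For sharpness, let $A$ be the cyclic shift of the $n$ coordinates, and measure one coordinate with noise variance tending to zero. Then $\Sigma^*$ tends to a diagonal matrix with entries $0,1,\dots,n-1$, whose trace is $n(n-1)/2$.

The principal submatrix of $M(z)$ on the unmeasured coordinates is unitarily similar to the tridiagonal matrix of order $n-1$ with $2$ on the diagonal and $-1$ beside it. Its inverse has trace $(n^2-1)/6$, which is therefore the limit of $\operatorname{trace}Y(R)$. The ratio tends to $3n/(n+1)$. □

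We will also need a bound for nonsingular information matrices.

**Lemma 3** *For a contractive system with isotropic noise and every real $R\succ0$, we have $\operatorname{trace}\Sigma^*(R)\le\operatorname{trace}R^{-1/2}$.*

**PROOF.** Let $e_j$ and $\lambda_j$ be as above, in decreasing order, and put $r_j=e_j^TRe_j$. By (1) and $\|A\|\le1$, we have $\lambda_j(\Sigma)\le1+\lambda_j$. Since $R=(\Sigma^*)^{-1}-\Sigma^{-1}$, Lemma 1(b) gives

$$\sum_jr_j\lambda_j^3=\operatorname{trace}\big(R(\Sigma^*)^3\big)\le\sum_j\Big(\lambda_j^2-\frac{\lambda_j^3}{1+\lambda_j}\Big)\le\sum_j\lambda_j .$$

By Hölder's inequality, $\sum_j\lambda_j\le(\sum_jr_j\lambda_j^3)^{1/3}(\sum_jr_j^{-1/2})^{2/3}$. Hence $\sum_j\lambda_j\le\sum_jr_j^{-1/2}$. Jensen's inequality gives $r_j^{-1/2}\le e_j^TR^{-1/2}e_j$, and the result follows. □

## 4 Construction of the Sensors

Throughout this section, the system is contractive with isotropic noise and $T_p<\infty$.

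At a single frequency $z$, the best choice is to measure the $p$ lowest eigenvectors of $M(z)$. The difficulty is that these vectors change with $z$. We proceed in two steps. We first build a nonsingular matrix $X$, independent of $z$, with $\operatorname{trace}X^{-1/2}=O(T_p)$, such that $M(z)-X$ fails to be positive in at most $p$ directions at each frequency. We then show that, after halving $X$, the exceptional directions can be taken to be real and independent of the frequency.

### 4.1 Spectral Subspaces at Nearby Frequencies

Let $\Pi_t(z)$ be the spectral projector of $M(z)$ for the interval $[0,t^2]$, and let $\Delta_s(z)=\Pi_s(z)-\Pi_{s/2}(z)$.

The next proof uses the Sylvester equation argument of Davis and Kahan [7]. Contractivity improves the decay in $s$ from $s^{-1}$ to $s^{-3/2}$, in the spirit of Kato's estimates for accretive operators [11]. This improvement is what lets us sum over all scales without a logarithmic loss.

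**Lemma 4** *Let $z,z'\in\mathbb T$, $s,t\in\mathcal D$ and $\varepsilon=|z-z'|$.*

*(a) If $\varepsilon\le t$ and $s\ge4t$, then $\|\Delta_s(z)\Pi_t(z')\|\le24\,\varepsilon\, t^{1/2}s^{-3/2}$.*

*(b) If $\varepsilon\le t/2$, then $\|\Pi_{t/2}(z)(I-\Pi_t(z'))\|\le10\,\varepsilon/t$.*

**PROOF.** Let $Z=\Delta_s(z)\Pi_t(z')$. Then $\|M(z)Z\|\ge\frac{s^2}4\|Z\|$ and $\|ZM(z')\|\le\frac{s^2}{16}\|Z\|$. Hence

$$\tfrac3{16}s^2\|Z\|\le\|\Delta_s(z)(M(z')-M(z))\Pi_t(z')\|.\tag{5}$$

Write $N=zI-A$, $N'=z'I-A$ and $\delta=z'-z$, so that $M(z')-M(z)=\bar\delta N'+\delta N^H$. Take unit vectors $y$ in the range of $\Delta_s(z)$ and $x$ in the range of $\Pi_t(z')$. Then $\|Ny\|\le s$, $\|N'x\|\le t$ and $\|Nx\|\le2t$.

The matrix $F=\bar zN=I-\bar zA$ satisfies $F+F^H\succeq0$. The Cauchy–Schwarz inequality for this form gives $|y^H(F+F^H)x|\le\sqrt{2s\cdot4t}$. Consequently,

$$|y^HN^Hx|=|y^HF^Hx|\le\sqrt{8st}+2t .$$

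The right side of (5) is thus at most $\varepsilon(3t+\sqrt{8st})\le\frac92\varepsilon\sqrt{st}$, which proves (a).

For (b), write $I-\Pi_t(z')=\sum_{s\ge2t}\Delta_s(z')$. Apply (a) with $z$ and $z'$ exchanged and with $t/2$ in place of $t$. The sum of the bounds is $6(1-2^{-3/2})^{-1}\varepsilon/t\le10\varepsilon/t$. □

It follows that a dyadic (Littlewood–Paley) decomposition at $z$ remains valid when the frequency at scale $t$ is known only to within a small multiple of $t$.

**Lemma 5** *Let $0<\eta\le\frac12$, and let $z,z_t\in\mathbb T$ satisfy $|z_t-z|\le\eta t$ for all $t\in\mathcal D$. For $y\perp\ker M(z)$, define sequences on $\mathcal D$ by*

$$a_s=\|\Delta_s(z)y\|/s,\qquad b_t=\|\Pi_t(z_t)y\|/t .$$

*Then their $\ell^2$ norms satisfy*

$$(\tfrac12-81\eta)\|a\|\le\|b\|\le(4+41\eta)\|a\| .$$

**PROOF.** Write $\Delta_s=\Delta_s(z)$. Since $y=\sum_s\Delta_sy$, Lemma 4(a) gives

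$$b_t\le\sum_{s\le2t}\frac st\,a_s+24\eta\sum_{s\ge4t}\Big(\frac ts\Big)^{1/2}a_s .$$

Both sums are convolutions on $\mathcal D$. Their kernels satisfy $\sum_{s\le2t}s/t=4$ and $24\sum_{s\ge4t}(t/s)^{1/2}<41$. Young's inequality gives the upper bound.

For the lower bound, insert $I=\Pi_t(z_t)+(I-\Pi_t(z_t))$ between $\Delta_{t/2}$ and $y$. This gives

$$\tfrac12a_{t/2}\le b_t+\sum_s\frac st\,\|\Delta_{t/2}(I-\Pi_t(z_t))\Delta_s\|\,a_s .$$

For $s\le2t$, the operator norm is at most $10\eta$ by Lemma 4(b). For $s\ge4t$ we have $\Delta_{t/2}\Delta_s=0$, so it is at most $24\eta(t/s)^{3/2}$ by Lemma 4(a). Young's inequality now gives $\frac12\|a\|\le\|b\|+(40+41)\eta\|a\|$. □

### 4.2 A Nonsingular Information Matrix

Fix $\eta=2^{-10}$. For $t\in\mathcal D$, let $m_t=\max\{1,4/(\eta t)\}$, and let $\Gamma_t$ be the set of $m_t$-th roots of unity. These grids are nested: $\Gamma_{2t}\subseteq\Gamma_t$. The circle is divided into $m_t$ equal arcs centered at the points of $\Gamma_t$, and every point of an arc is within $\eta t$ of its center.

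For $u\in\mathbb T$, choose orthonormal eigenvectors $f_j(u)$ of $M(u)$ for the eigenvalues $s_j(u)^2$, with $f_j(\bar u)=\overline{f_j(u)}$. Let $Q_t(u)$ be the orthogonal projector onto

$$\operatorname{span}\{f_j(u):\ j>p,\ s_j(u)\le t\},$$

and define

$$\Theta=n^{-2}I+\sum_{t\in\mathcal D}\ \sum_{u\in\Gamma_t}t^{-2}Q_t(u),\qquad X=(64\,\Theta)^{-1}.\tag{6}$$

The terms with $t<\min_{\mathbb T}s_{p+1}$ vanish, so the series converges. Each grid is closed under conjugation, so $X$ is real and positive definite.

**Proposition 1** *The matrix $X$ satisfies $\operatorname{trace}X^{-1/2}\le44000\,T_p$. For every $\zeta\in\mathbb T$, the matrix $M(\zeta)-X$ has at least $n-p$ positive eigenvalues.*

**PROOF.** We first bound the trace. By (2), for every $z$ in the arc centered at $u\in\Gamma_t$,

$$\operatorname{rank}Q_t(u)\le\#\{j>p:\ s_j(z)\le(1+\eta)t\}.$$

Averaging over each arc and using Lemma 1(c), we obtain

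$$\operatorname{trace}\Theta^{1/2}\le1+\sum_{t}\sum_{u\in\Gamma_t}\frac{\operatorname{rank}Q_t(u)}t\le1+\Big\langle\sum_{j>p}\ \sum_{t\ge s_j/(1+\eta)}\frac{m_t}t\Big\rangle .$$

Since $m_t/t\le4/(\eta t^2)+1/t$ and $s_j\le2$, the innermost sum is at most

$$\frac{16(1+\eta)^2}{3\eta s_j^2}+\frac{2(1+\eta)}{s_j}\le\frac{5480}{s_j^2}.$$

Also $T_p\ge1/4$ by (2). Hence $\operatorname{trace}\Theta^{1/2}\le5500\,T_p$, which gives the first claim.

Next, fix $\zeta\in\mathbb T$ and let $\rho=s_{p+1}(\zeta)>0$. We extract one term of (6) at each scale. Choose $\tau\in\mathcal D$ with $10\rho\le\tau<20\rho$, and choose $z\in\Gamma_\tau$ with

$$|z-\zeta|\le\eta\tau<\rho/50 .$$

Then $0.98\rho\le s_{p+1}(z)\le1.02\rho$. For $t\le\tau$, put $z_t=z$, which lies in $\Gamma_t$. For $t>\tau$, choose $z_t\in\Gamma_t$ within $\eta t$ of $z$. Let

$$\Theta_0=\sum_{t\in\mathcal D}t^{-2}Q_t(z_t)\preceq\Theta .$$

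The terms with $t<0.98\rho$ vanish, so

$$\|\Theta_0\|\le\tfrac43(0.98\rho)^{-2}\le(1.2/\rho)^2.\tag{7}$$

Let $\mathcal Y=\operatorname{span}\{f_j(z):j>p\}$, and take a nonzero $y\in\mathcal Y$. Note that $y\perp\ker M(z)$. For every $t$, we claim that

$$y^HQ_t(z_t)y\ge\|\Pi_t(z_t)y\|^2-\|\Pi_{t/16}(z_t)y\|^2.\tag{8}$$

For $t\le\tau$, this holds because $Q_t(z)y=\Pi_t(z)y$. For $t>\tau$, we have $t\ge20\rho$, and hence $s_p(z_t)\le1.02\rho+\eta t<t/16$. The $p$ eigenvectors omitted from $Q_t(z_t)$ then lie in the range of $\Pi_{t/16}(z_t)$, which gives (8).

Multiply (8) by $t^{-2}$ and sum over $t$. For the first term, use the lower bound of Lemma 5. For the second, use its upper bound for the points $z_{16t}$, with $16\eta$ in place of $\eta$. With $a$ as in that lemma,

$$y^H\Theta_0y\ge\Big[\Big(\frac12-\frac{81}{1024}\Big)^2-\frac1{256}\Big(4+\frac{41}{64}\Big)^2\Big]\|a\|^2\ge\frac{\|a\|^2}{11}\ge\frac{y^HM(z)^\dagger y}{44}.\tag{9}$$

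In particular, $\Theta_0$ is injective on $\mathcal Y$.

Put $x=\Theta_0y$ and $\mu=(y^H\Theta_0y)^{1/2}>0$. By the Cauchy–Schwarz inequality and (9),

$$\mu^2=y^Hx\le(y^HM(z)^\dagger y)^{1/2}\|(zI-A)x\|\le\sqrt{44}\,\mu\,\|(zI-A)x\| .$$

By (7), $\|x\|\le1.2\mu/\rho$. Therefore

$$\|(\zeta I-A)x\|\ge\frac\mu{\sqrt{44}}-\frac\rho{50}\cdot\frac{1.2\mu}\rho>\frac\mu8 .$$

On the other hand, $\Theta_0\preceq\Theta$ implies $\Theta_0\Theta^{-1}\Theta_0\preceq\Theta_0$, so $x^HXx\le\mu^2/64$. Thus $M(\zeta)-X$ is positive definite on $\Theta_0\mathcal Y$, which has dimension $n-p$. □

### 4.3 Reduction to $p$ Fixed Sensors

We use an auxiliary statement of Kalman–Yakubovich–Popov type. It is close to the results of Li and Sze on isotropic subspaces [13] and of Ran and Rodman on symmetric factorization [15], and we do not count it among our contributions. The Appendix gives a full proof of the real form that we need.

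**Lemma 6** *Let $X$ be real symmetric, and suppose that $M(z)-X$ has at least $n-p$ positive eigenvalues for every $z\in\mathbb T$. Then there is a real symmetric $G$ such that the quadratic form*

$$L(x,x')=\|x'-Ax\|^2-x^TXx+x^TGx-x'^TGx'$$

*on $\mathbb R^{2n}$ has at most $p$ nonpositive eigenvalues.*

The $p$ exceptional directions in this lemma involve two consecutive states, whereas a sensor may involve only one. The next result removes this discrepancy at the cost of a factor of two.

**Proposition 2** *Under the hypothesis of Lemma 6, there is a matrix $U\in\mathbb R^{n\times(n-p)}$ with orthonormal columns such that*

$$U^TM(z)U\succ\tfrac12U^TXU\qquad\text{for all }z\in\mathbb T.\tag{10}$$

**PROOF.** Let $\mathcal N_1$ be the span of the eigenvectors of $G$ with eigenvalues at least $2$. Put $r=\dim\mathcal N_1$ and $\mathcal N_0=\mathcal N_1^\perp$. On $\mathcal N_0\times\mathcal N_0$, define

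$$L_2(x,x')=2\|x'-Ax\|^2-x^TXx+x^TGx-x'^TGx'.$$

For $x,x'\in\mathcal N_0$ and $b\in\mathcal N_1$,

$$L(x,x'+b)\le L_2(x,x')+2\|b\|^2-b^TGb\le L_2(x,x').$$

Thus, if $L_2\le0$ on a subspace of dimension $d$, then $L\le0$ on a subspace of dimension $d+r$. Lemma 6 forces $d\le p-r$.

The form $L_2(0,\cdot)$ is positive definite on $\mathcal N_0$. Hence

$$\ell(x)=\min_{x'\in\mathcal N_0}L_2(x,x')$$

is a quadratic form on $\mathcal N_0$, and the minimizer is linear in $x$. By the preceding paragraph, $\ell$ has at most $p-r$ nonpositive eigenvalues. It is therefore positive definite on a subspace $\mathcal N\subseteq\mathcal N_0$ of dimension $n-p$.

Take a nonzero $x\in\mathcal N+i\mathcal N$ and $z\in\mathbb T$. The real and imaginary parts of $zx$ lie in $\mathcal N_0$, and the two terms involving $G$ cancel in $L_2(x,zx)$. Hence

$$x^H(2M(z)-X)x=L_2(x,zx)\ge\ell(\operatorname{Re}x)+\ell(\operatorname{Im}x)>0 .$$

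Any orthonormal basis of $\mathcal N$ gives the required $U$. □

The construction is summarized below.

**Algorithm 1** Sensor Design

*Input:* A matrix $A$ with $\|A\|\le1$, and a budget $p$ with $T_p<\infty$.
*Output:* A matrix $C\in\mathbb R^{p\times n}$ with orthonormal rows.

1. Form $X$ by (6).
2. Find $G$ as in the proof of Lemma 6.
3. Find $U$ as in the proof of Proposition 2.
4. Let the rows of $C$ be an orthonormal basis of $\ker U^T$.

**Remark 1** *Step 1 uses spectral decompositions at $O(1/\min_{\mathbb T}s_{p+1})$ frequencies. Steps 2 and 3 use small generic perturbations and linear algebra in dimension at most $2n$. We make no claim about bit complexity.*

## 5 The Optimal Performance of $p$ Sensors

### 5.1 The Main Theorem

**Theorem 2** *Let $\|A\|\le1$, $W=I$, $1\le p<n$ and $K=4\cdot10^5$. If $T_p=\infty$, no set of $p$ scalar sensors is feasible. Otherwise, the output $C$ of Algorithm 1 makes $(A,C)$ detectable, and for every $\sigma>0$,*

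$$\operatorname{trace}\Sigma^*(\sigma^{-2}C^TC)\le K(1+4\sigma^2)T_p+3p\sigma^2.\tag{11}$$

*Consequently,*

$$T_p\le\mathcal E^*(p)\le KT_p,\qquad\max\{n,T_p\}\le\mathcal E(p)\le n+KT_p.\tag{12}$$

*For $0<\sigma\le1$,*

$$\tfrac13(T_p+p\sigma^2)\le\mathcal E^*(p,\sigma)\le5K(T_p+p\sigma^2),\tag{13}$$

$$\tfrac12(n+T_p)\le\mathcal E(p,\sigma)\le5K(n+T_p),\tag{14}$$

*and the same matrix $C$ satisfies both of these upper bounds.*

**PROOF.** If a feasible $R$ of rank at most $p$ exists, then $T_p<\infty$ by Lemma 2. Now assume $T_p<\infty$, and let $X$, $U$ and $C$ be as in Algorithm 1. Put $R=\sigma^{-2}C^TC$ and $B(z)=U^TM(z)U$.

By (10), $B(z)\succ0$ on $\mathbb T$. Hence $\ker C$ contains no eigenvector of $A$ whose eigenvalue is on $\mathbb T$. There are no eigenvalues outside $\mathbb T$, so $(A,C)$ is detectable.

We first account for the sensor noise. Every $x\in\mathbb C^n$ can be written as $x=UU^Tx+C^TCx$. Since $\|zI-A\|\le2$,

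$$\|(zI-A)UU^Tx\|^2\le\big(\|(zI-A)x\|+2\|Cx\|\big)^2\le(1+4\sigma^2)\,x^H(M(z)+R)x .$$

Thus $M+R\succeq(1+4\sigma^2)^{-1}UBU^T$. We also have $M+R\succeq\sigma^{-2}C^TC$. Applying Lemma 1(d) to each inequality and adding the traces gives

$$\operatorname{trace}(M+R)^{-1}\le(1+4\sigma^2)\operatorname{trace}B^{-1}+p\sigma^2.\tag{15}$$

Next, (10) implies $B\succeq\frac12U^T(M+X/2)U$. By Lemma 1(d), $\operatorname{trace}B^{-1}\le2\operatorname{trace}(M+X/2)^{-1}$. Averaging over $\mathbb T$ and using Lemmas 2 and 3, we obtain

$$\langle\operatorname{trace}B^{-1}\rangle\le2\operatorname{trace}Y(X/2)\le2\operatorname{trace}\Sigma^*(X/2)\le2\sqrt2\operatorname{trace}X^{-1/2}.$$

Combining this with (15), Theorem 1 and Proposition 1 gives (11), since $6\sqrt2\cdot44000<K$.

The bounds on $\mathcal E^*(p)$ follow from Lemma 2 and from (11) as $\sigma\to0$. For the *a priori* error, (1) gives

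$$\max\{n,\operatorname{trace}\Sigma^*\}\le\operatorname{trace}\Sigma\le n+\operatorname{trace}\Sigma^* .$$

Together with Lemma 2 and (11), this proves (12) and (14).

Finally, $\Sigma\succeq I$ implies $\Sigma^*\succeq(I+R)^{-1}$. For any design with orthonormal rows and $\sigma\le1$, it follows that $\operatorname{trace}\Sigma^*\ge p\sigma^2/2$. Together with Lemma 2, this gives the lower bound in (13). The upper bound follows from (11). □

**Remark 2** *The matrix $\Sigma$ is also the optimal cost matrix of the linear quadratic regulator for $(A^T,C^T)$, with state weight $I$ and input weight $\sigma^2I$. Hence (14) also determines the optimal cost of $p$ orthonormal actuators, up to a universal constant, under the same assumptions.*

### 5.2 The Ratios $r(\Sigma)$ and $r(\Sigma^*)$

For a given list of sensors, [21] defines $r(\Sigma)$ and $r(\Sigma^*)$ as the ratios of the error of the worst feasible selection to that of the best. Fix $A$ and a budget $p$. Let $\bar r_p$ and $\bar r_p^*$ be the suprema of these ratios over all finite lists of unit-cost scalar sensors with nonsingular noise covariance. They are the best possible bounds that depend only on the system and the budget.

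**Corollary 1** *If $A$ is stable, $\|A\|\le1$ and $W=I$, then*

$$\frac{T_0}{n+KT_p}\le\bar r_p\le\frac{T_0}{\max\{n,T_p\}},\qquad\frac{T_0}{KT_p}\le\bar r^*_p\le\frac{T_0}{T_p}.$$

**PROOF.** The empty selection is feasible and is the worst one, with error $T_0$. Every selection has an information matrix of rank at most $p$, and every such matrix is realized by a selection from some list. Hence $\bar r_p=T_0/\mathcal E(p)$ and $\bar r_p^*=T_0/\mathcal E^*(p)$. Now apply (12). □

**Remark 3** *When $\|A\|<1$, the bound of [21] can be taken to be $\alpha_A=1/(1-\|A\|^2)$. Since $T_0\le n\alpha_A$, the bound on $\bar r_p$ above is never larger. Example 1 shows that it can be smaller by an arbitrary factor.*

### 5.3 Other Stable Systems

Every stable matrix is similar to a contraction. This gives the following extension.

**Corollary 2** *Let $W\succ0$, and let $P$ be a real nonsingular matrix with $\|PAP^{-1}\|\le1$. Put $\kappa=\operatorname{cond}(P)^2\operatorname{cond}(PWP^T)$. Then*

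$$T_p\le\mathcal E^*(p)\le K\kappa\,T_p .$$

**PROOF.** The lower bound is Lemma 2. Let $w_+$ and $w_-$ be the largest and smallest eigenvalues of $PWP^T$. Use a tilde for quantities of the system with dynamics $PAP^{-1}$ and process noise covariance $I$.

The error covariance is monotone in $W$, and it scales linearly when $W$ and $V$ are scaled together. Changing coordinates therefore gives $\mathcal E^*(p)\le\|P^{-1}\|^2w_+\tilde{\mathcal E}^*(p)$.

Also, $M(z)\preceq w_-^{-1}P^T\tilde M(z)P$, so $\tilde T_p\le\|P\|^2w_-^{-1}T_p$. The result follows by applying (12) to the transformed system. □

## 6 Examples

Below, $W=I$, and $\asymp$ denotes equality up to universal constant factors.

**Example 1 (Equal stability margins, different limits)** Let $\frac12\le\rho<1$ and $1\le p\le n/2$, and let $A_0$ be the cyclic shift. The matrices $\rho I$ and $\rho A_0$ have the same open-loop covariance and the same bound $\alpha_A=1/(1-\rho^2)$.

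For $A=\rho I$, we have $T_p=(n-p)/(1-\rho^2)$. Thus $\bar r_p\le2$, however close $\rho$ is to one.

For $A=\rho A_0$, the $s_j(z)$ are the ordered distances from $z$ to the points $\rho e^{2\pi ik/n}$. Thus $s_j\asymp1-\rho+j/n$ for $j\ge2$, and

$$\mathcal E^*(p)\asymp T_p\asymp\frac n{1-\rho+p/n},\qquad\bar r_p\asymp1+\frac p{n(1-\rho)} .$$

The optimal error stays bounded as $\rho\to1$, because each sensor can serve many slow modes at different frequencies. In contrast, $p$ sensors that span an invariant subspace of $A$ leave an error of at least $(n-p)/(1-\rho^2)$.

**Example 2 (The conditioning factor cannot be dropped)** Let $p=1$ and

$$A=\begin{bmatrix}0&a\\0&0\end{bmatrix},\qquad a>1 .$$

This matrix is stable. Since $s_2(z)\ge a$, we have $T_1\le a^{-2}$. However, every $R$ of rank at most one has $\operatorname{trace}\Sigma^*(R)\ge\operatorname{trace}(I+R)^{-1}\ge1$. Hence $\mathcal E^*(1)/T_1\ge a^2$, and no universal constant works for all stable systems.

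## 7 Conclusion

For contractive systems with isotropic process noise, we showed that one spectral integral determines the best steady state Kalman filtering error of $p$ accurate sensors, up to a universal constant and without enlarging the budget. We also proved the sharp factor of three between filtering and smoothing for these systems. When they are stable, we determined the largest possible gap between the worst and the best selection, up to constants.

Three questions remain open. The first is the best value of $K$, which we expect to be far smaller than the one proved here. The second is a matching formula for sensor noise variances much larger than one. The third is whether, for contractive $A$, the dependence on the conditioning of $W$ in Corollary 2 can be removed.

## Appendix: Proof of Lemma 6

Let $\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}\in\mathbb R^{2n\times2n}$. A subspace of $\mathbb R^{2n}$ is *Lagrangian* if it has dimension $n$ and the bilinear form $u^T\Omega u'$ vanishes on it. The graphs $\{(a,Za)\}$ of real symmetric matrices $Z$ are dense among the Lagrangian subspaces. The next proof uses the generic case of Williamson's normal form [18], which we derive along the way.

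**Lemma 7** *Let $S\in\mathbb R^{2n\times2n}$ be symmetric and let $k\le n$. Suppose that $S+i\omega\Omega$ has at least $k$ positive eigenvalues for every $\omega\in\mathbb R$. Then the restriction of $S$ to some Lagrangian subspace has at least $k$ positive eigenvalues.*

**PROOF.** The matrix $S\cos\phi+i\Omega\sin\phi$ has at least $k$ positive eigenvalues for all $\phi\in[-\pi/2,\pi/2]$. By compactness, the hypothesis survives small changes of $S$. The discriminant of the characteristic polynomial of $\Omega^{-1}S$ is a nonzero polynomial in $S$, as $S=\operatorname{diag}(1,\dots,n,1,\dots,n)$ shows. Replacing $S$ by a nearby matrix $S'\prec S$, we may therefore assume that $\Omega^{-1}S$ has simple eigenvalues.

If $u,u'$ are eigenvectors with eigenvalues $\lambda,\lambda'$, then

$$u^TSu'=\lambda'u^T\Omega u'=-\lambda u^T\Omega u'.$$

Both forms thus vanish on this pair unless $\lambda+\lambda'=0$. Since $\Omega$ is nondegenerate, the spectrum is symmetric under $\lambda\mapsto-\lambda$ and does not contain zero.

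It follows that $\mathbb R^{2n}$ splits into blocks that are orthogonal for both forms. One block is $\mathcal V_+\oplus\mathcal V_-$, where $\mathcal V_\pm$ are the real invariant subspaces for the two open half-planes, each of some dimension $h$. The other blocks are $n-h$ planes, one for each pair of eigenvalues $\pm i\beta_j$, where $\beta_1>\beta_2>\dots>0$.

Both forms vanish on each of $\mathcal V_+$ and $\mathcal V_-$. In dual coordinates $(a,b)$ on the first block, $\Omega$ is standard and $S$ is the form $2b^T\Lambda a$, where all eigenvalues of $\Lambda$ lie in one open half-plane. Let $Z$ be the symmetric solution of $\Lambda^TZ+Z\Lambda=I$. On the $h$-dimensional graph $b=Za$, the form $\Omega$ vanishes and $S$ equals $\|a\|^2$. Moreover, $S+i\omega\Omega$ is nonsingular on this block for every real $\omega$. It therefore always has $h$ positive eigenvalues there, as it does for large $\omega$.

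On the $j$-th plane, there are coordinates in which $\Omega$ is standard and $S=\epsilon_j\beta_jI_2$, with $\epsilon_j=\pm1$. Call the plane positive or negative according to this sign. The eigenvalues of $S+i\omega\Omega$ on it are $\epsilon_j\beta_j\pm\omega$. Hence, for $\omega\ge0$ different from every $\beta_j$, the hypothesis reads

$$n+\sum_{\beta_j>\omega}\epsilon_j\ge k .$$

Thus every partial sum of $\epsilon_1,\epsilon_2,\dots$ is at least $-(n-k)$. Scan the planes in order, and match each negative plane to an earlier unmatched positive plane whenever there is one. At most $n-k$ negative planes remain unmatched.

For a matched pair with parameters $\beta>\beta'$, take the two-dimensional subspace of vectors $(a,b;\,a,-b)$. On it, $\Omega$ vanishes and $S$ equals $(\beta-\beta')(a^2+b^2)$. In each unmatched plane, take any line. Together with the graph chosen above, these subspaces span a Lagrangian subspace. On it, $S$ has at most $n-k$ nonpositive eigenvalues. □

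**PROOF OF LEMMA 6.** By compactness, the hypothesis remains true for $X+\varepsilon I$ with small $\varepsilon>0$, and the conclusion for this matrix implies the conclusion for $X$. We may therefore assume that $M(-1)-X$ is nonsingular.

Substitute $x=a-d$ and $x'=a+d$, and write

$$F(a,d)=\|x'-Ax\|^2-x^TXx=a^TF_1a+2d^TF_2a+d^TF_3d .$$

Here $F_3=M(-1)-X$. Let $m\le p$ be its number of negative eigenvalues. For real $\omega$ and $z=(1+i\omega)/(1-i\omega)$,

$$F(a,i\omega a)=(1+\omega^2)\,a^H(M(z)-X)a .$$

This Hermitian form in $a$ has at least $n-p$ positive eigenvalues.

Let $S$ be the symmetric matrix of the form

$$S(a,b)=a^TF_1a-(F_2a+b)^TF_3^{-1}(F_2a+b).$$

For $u=(a,b)\in\mathbb C^{2n}$ and $g=F_2a+b+i\omega F_3a$, completing the square gives

$$u^H(S+i\omega\Omega)u=F(a,i\omega a)-g^HF_3^{-1}g .$$

The map $(a,b)\mapsto(a,g)$ is invertible. Hence $S+i\omega\Omega$ has at least $k=n-p+m$ positive eigenvalues, and $k\le n$. By Lemma 7 and the density of graphs, there is a real symmetric $Z$ such that the form $S(a,Za)$ has at least $k$ positive eigenvalues.

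Put $G=-Z/2$. Then

$$L=a^TF_1a+2d^T(F_2+Z)a+d^TF_3d,$$

and the Schur complement of $F_3$ in this form is $S(a,Za)$. Thus $L$ has at least $(n-m)+k=2n-p$ positive eigenvalues. □
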